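# THE METHOD OF MULTIPLIERS AT FREE SWITCHING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of multipliers is studied for optimal control problems with several stages and free switching times, the multiplier being a function of the original time variable. The data are smooth on each stage, the controls lie in a compact set, and the solution is normal on each stage and satisfies strong second order sufficiency conditions. We show that a finite quadratic penalty is exact if and only if the costate is continuous at every switching time that can move to first order. Otherwise the duality gap at penalty $c$ is $\Gamma c^{-2}+O(c^{-3})$, where $\Gamma>0$ is the maximum of an explicit linear function over rank correlation matrices. No uniformly differentiable penalty term closes this gap. A corner in the penalty or a simple pole in its weight does, and we find the critical slope and the critical residue.

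*Key words and phrases.* Method of multipliers, duality gap, switching time, discontinuous dynamics, rank correlation.

## 1. Introduction

We wish to minimize

$$I(x)=g(b)+\sum_{j=0}^{k}\int_{T^j(b)}^{T^{j+1}(b)}L^j(b,t,x,u)\,dt$$

subject to $\dot x=f^j(b,t,x,u)$ on the $j$th stage, with end values that depend on the parameter $b$. Waypoints with free passage times, impacts and crossings of an interface all lead to problems of this form. Call $w=\dot x-f^j$ the *defect* of an arc. Hestenes' method [8] minimizes

$$J(x,p,c)=I(x)+\int p\cdot w\,dt+\frac c2\int|w|^2dt \tag{1.1}$$

without regard to the differential equation, and then adds a multiple of $w$ to $p$.

Rupp [11] proved that the method converges for one stage with constant end times. An advantage he emphasizes is that the penalty term needs no singularity. He remarks that constant end times appear to be required for technical reasons, and he removes variable ones by rescaling time. Several stages can be rescaled in the same way [3], provided that their number and order are built into the formulation. When a discontinuous system is treated directly, they are not.

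We determine how far Rupp's result extends in the original time. Under the hypotheses of §2 the answer is as follows.

- Free initial and final times do no harm, and neither do switchings at which the costate is continuous (Theorem 3.1, Lemma 4.1).
- A jump of the costate at a time that moves to first order produces a duality gap for every finite $c$. We compute its leading term (Theorem 3.2).
- With fixed initial and final times, and any large fixed $c$, no choice of multipliers then drives the defect of the minimizing arcs to zero. With one switching, Hestenes' iterates alternate between the two sides of the true switching time (§4).
- A singular penalty term is then necessary. The critical strength is found for two kinds of singularity (§6).

The formula for the gap also holds for transversal crossings in discontinuous systems, where no switching time is a variable (§8).

In the earlier theory, second order sufficiency makes a finite penalty enough. See Bertsekas [1] and Fernández and Solodov [5] for finite dimensions, and Hager [6] for smooth control problems. Rockafellar [10] characterized exactness by a quadratic minorant of the perturbation function, and Dolgopolik [4] gives general criteria of this kind. Our lower bounds show that the minorant can be missing at a nondegenerate solution with a unique costate. Stewart and Anitescu [12] found a related difficulty: time stepping across a discontinuity can give wrong gradients. The obstruction studied here is present before any discretization. We know of no earlier estimate of this gap.

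Let $b\in\mathbb R^r$, $x\in\mathbb R^n$ and $k\ge0$, and let $U\subset\mathbb R^m$ be compact. The functions $g,f^j,L^j$, the times $T^0(b)<\dots<T^{k+1}(b)$ and the end values $X^{j1}(b),X^{j2}(b)$ are of class $C^\infty$. An *arc* $x$ consists of a parameter $b$, a measurable control $u(t)\in U$ and a state $x(t)$. On the stage $T^j(b)<t<T^{j+1}(b)$ the state is absolutely continuous, has a square integrable derivative, and runs from $X^{j1}(b)$ to $X^{j2}(b)$.

Defects are extended by zero to a fixed compact interval $\Lambda$ containing all the stages. If $T^0$ and $T^{k+1}$ are constant, we take $\Lambda=[T^0,T^{k+1}]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Lambda)$. A *multiplier* is any $p\in L^2(\Lambda;\mathbb R^n)$, so discontinuous multipliers are allowed. We write $\chi_\sigma$ for the indicator function of $t\geq\sigma$. The letters $K$ and $\gamma$ denote positive constants, which may change from line to line. Unless otherwise stated, they and the $O$-terms are independent of $c$, the multiplier and the arc.

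## 2. Hypotheses

This section lists the sufficiency conditions and the two estimates through which they are used.

Let $x_0$ be an arc with parameter $b=0$, control $u_0$ and zero defect. Put $\tau_j=T^j(0)$ and $H=p\cdot f^j-L^j$. We assume the following on each closed stage separately.

(2.1) *Euler equations.* The control $u_0$ is continuous and interior to $U$. There is a costate $p_0$ with $\dot p_0=-H_x$ and $H_u=0$.

(2.2) *Weierstrass and Legendre conditions.* The function $H(0,t,x_0(t),\cdot,p_0(t))$ attains its maximum over $U$ only at $u_0(t)$, and $H_{uu}$ is negative definite there.

(2.3) *Normality.* The system $\dot\eta=f^j_x\eta+f^j_u\mu$ is controllable on the stage.

(2.4) *Second variation with $b$ fixed.* For every nonzero solution $(\eta,\mu)$ of this system with $\mu\in L^2$ and $\eta=0$ at both ends,

$$Q(\eta,\mu)=-\int\left(\eta^TH_{xx}\eta+2\eta^TH_{xu}\mu+\mu^TH_{uu}\mu\right)dt>0 .$$

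As shown in §7, for each small $b$ there is then an extremal $x_b,u_b,p_b$ with parameter $b$. On each stage, and slightly beyond it, this extremal is smooth in $(b,t)$. We take $\Lambda$ small enough that $p_b$ is defined on it. Let $W(b)=I(x_b)$. The remaining condition is this.

(2.5) *Transversality and second variation in $b$.* One has $W'(0)=0$, and $A=W''(0)$ is positive definite.

Conditions (2.1)–(2.5) are assumed throughout. Let $\mathfrak A$ be the class of arcs with $|b|\le\varepsilon$ and $\sup|x-x_b|\le\varepsilon$. Here $\varepsilon$ is any fixed, sufficiently small positive number. In particular $W(b)\ge W(0)+\gamma|b|^2$ for $|b|\le\varepsilon$. Set

$$d(x)=\sup|x-x_b|^2+\int|u-u_b|^2dt,\qquad \mathcal D(x)=|b|^2+d(x)+\|w\|^2 .$$

**Lemma 2.1.** *There are positive constants $C_0,\varepsilon_0$ with the following properties. Every arc in $\mathfrak A$ satisfies*

$$I(x)+\langle p_b,w\rangle\ge W(b)+\gamma d(x)-\tfrac12C_0\|w\|^2 . \tag{2.6}$$

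*If $|b|\le\varepsilon$, $\|w\|\le\varepsilon_0$, and $w$ vanishes outside $[T^0(b),T^{k+1}(b)]$, then some arc $x[b,w]$ in $\mathfrak A$ has parameter $b$, has defect $w$, and satisfies*

$$I(x[b,w])+\langle p_b,w\rangle\le W(b)+\tfrac12C_0\|w\|^2 . \tag{2.7}$$

Inequality (2.6) is a version of Rupp's sufficiency theorem, uniform in $b$. A proof of the lemma is included in §7. For $c\ge2C_0$ it gives

$$J(x,p,c)\ge W(b)+\langle p-p_b,w\rangle+\frac{c-C_0}2\|w\|^2\ge W(b)-\frac{\|p-p_b\|^2}{2(c-C_0)}, \tag{2.8}$$

$$J(x[b,w],p,c)\le W(b)+\langle p-p_b,w\rangle+\frac{c+C_0}2\|w\|^2 . \tag{2.9}$$

Since $J(x_0,p,c)=W(0)$, every minimizing arc has $J(x,p,c)\le W(0)$. By (2.8), any arc with this property satisfies

$$\|w\|\le Kc^{-1}\|p-p_b\|,\qquad |b|\le Kc^{-1/2}\|p-p_b\| . \tag{2.10}$$

For $j=1,\dots,k$ define

$$\Delta_j=p_0(\tau_j+)-p_0(\tau_j-),\qquad \delta_j=|\Delta_j|^2,\qquad a_j=\nabla T^j(0).$$

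The $j$th switching is called *active* if $\Delta_j\ne0$ and $a_j\ne0$. Smoothness on each stage gives

$$p_b=p_0+\sum_j\Delta_j\left(\chi_{T^j(b)}-\chi_{\tau_j}\right)+\rho_b,\qquad \operatorname{ess\,sup}|\rho_b|\le K|b| . \tag{2.11}$$

Hence both $\int|p_b-p_0|\,dt$ and $\|p_b-p_0\|^2$ are at most $K|b|$.

## 3. The duality gap

We now compare $I(x_0)$ with the best lower bound that (1.1) can provide. Define

$$G(c)=I(x_0)-\sup_p\ \inf_{x\in\mathfrak A}J(x,p,c).$$

This function is nonnegative and nonincreasing. Rupp's maxmin principle [11, Corollary 3.2] says that the corresponding quantity vanishes in his setting.

**Theorem 3.1.** *If no switching is active, then for all large $c$*

$$J(x,p_0,c)\ge I(x_0)+\gamma\mathcal D(x)\qquad(x\in\mathfrak A),$$

*and so $G(c)=0$.*

Indeed, for each $j$ either $\Delta_j=0$ or $T^j(b)-\tau_j=O(|b|^2)$. Thus $\|p_b-p_0\|^2\le K|b|^2$ by (2.11). Completing the square in (2.6), we get

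$$J(x,p_0,c)\ge W(b)+\gamma d(x)+\|w\|^2-\frac{K|b|^2}{c-C_0-2},$$

and the theorem follows.

To describe the general case, introduce the positive semidefinite matrix

$$M_{ij}=\delta_i\delta_j\,a_i^TA^{-1}a_j\qquad(1\le i,j\le k).$$

Let $S$ range over the random vectors in $\mathbb R^k$ each of whose components is uniformly distributed on $[-1,1]$. Their correlation matrices $R=3E(SS^T)$ form a compact convex set $\mathfrak S_k$, the set of Spearman rank correlation matrices. Put

$$\Gamma=\frac18\max_S E(S^TMS)=\frac1{24}\max_{R\in\mathfrak S_k}\operatorname{tr}(MR). \tag{3.1}$$

Independent components give $\Gamma\ge\operatorname{tr}M/24$. Hence $\Gamma>0$ exactly when some switching is active. For $k=1$,

$$\Gamma=\tfrac1{24}|\Delta_1|^4\,a_1^TA^{-1}a_1 .$$

**Theorem 3.2.** *As $c\to\infty$,*

$$G(c)=\Gamma c^{-2}+O(c^{-3}). \tag{3.2}$$

*In particular, if some switching is active, then $G(c)>0$ for every finite $c$.*

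The proof uses two lemmas, which are established in §7. For an integrable random variable $Y$ with distribution function $F$, write

$$V(Y)=\int F(1-F)\,dt=\tfrac12E|Y-Y'|,$$

where $Y'$ is an independent copy of $Y$. The first lemma is a classical property of Gini's mean difference.

**Lemma 3.1.** *If $Z$ is uniform on $[-1,1]$, then $E(YZ)\le V(Y)$. After enlarging the probability space, one can find such a $Z$ for which equality holds.*

**Lemma 3.2.** *There are distribution functions $F_1,\dots,F_k$ of compactly supported laws such that, for all $\beta\in\mathbb R^r$,*

$$h(\beta):=\frac12\sum_j\delta_j\int_{\mathbb R}(\chi_{a_j\cdot\beta}-F_j)^2dt-\frac12\beta^TA\beta\le\Gamma . \tag{3.3}$$

We first bound $G$ from below. The idea is to choose a random arc whose defect has mean zero at every instant, so that the multiplier drops out of the average. Let $S$ attain the maximum in (3.1), and put

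$$\beta=\frac12A^{-1}\sum_j\delta_jS_ja_j,\qquad \tilde b=\frac\beta c,\qquad
\tilde w=\frac1c\sum_j\Delta_j\left(\chi_{T^j(\tilde b)}-E\chi_{T^j(\tilde b)}\right).$$

Then $E\tilde w=0$ and $|\tilde w|\le K/c$. The $j$th term of $\tilde w$ is supported within $K/c$ of $\tau_j$. For large $c$ these supports are disjoint, so

$$E\|\tilde w\|^2=c^{-2}\sum_j\delta_jV(T^j(\tilde b))=O(c^{-3}).$$

By (2.11), $p_{\tilde b}$ differs from $c\tilde w+\rho_{\tilde b}$ by a nonrandom function. Therefore

$$E\langle p_{\tilde b},\tilde w\rangle=cE\|\tilde w\|^2+O(c^{-3}).$$

Lemma 3.1 gives

$$V(T^j(\tilde b))\ge E\left(S_jT^j(\tilde b)\right)=c^{-1}E(S_j\,a_j\cdot\beta)+O(c^{-2}).$$

Combining these relations with Taylor's formula for $W$, we find

$$\begin{aligned}
&E\left[W(\tilde b)-\langle p_{\tilde b},\tilde w\rangle+\frac{c+C_0}2\|\tilde w\|^2\right]\\
&\qquad\le W(0)+\frac1{2c^2}E\Big[\beta^TA\beta-\sum_j\delta_jS_j\,a_j\cdot\beta\Big]+O(c^{-3})\\
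&\qquad=W(0)-\Gamma c^{-2}+O(c^{-3}).
\end{aligned}\tag{3.4}$$

For any multiplier $p$, the infimum of $J(\cdot,p,c)$ is at most the right side of (2.9) at $(\tilde b,\tilde w)$. Take expectations and use $E\langle p,\tilde w\rangle=0$. Then (3.4) yields $G(c)\ge\Gamma c^{-2}-O(c^{-3})$.

For the upper bound, spread each jump of the costate according to Lemma 3.2:

$$p(t)=p_0(t)+\sum_j\Delta_j\left[F_j(c(t-\tau_j))-\chi_{\tau_j}(t)\right]. \tag{3.5}$$

By (2.11), $\|p-p_b\|^2\le K(|b|+c^{-1})$. Only arcs with $J(x,p,c)\le W(0)$ matter, and for these (2.10) shows that $\beta=cb$ is bounded. For bounded $\beta$ we have $c(T^j(b)-\tau_j)=a_j\cdot\beta+O(c^{-1})$. The remainder $\rho_b$ contributes $O(c^{-2})$ to $\|p-p_b\|^2$. Hence

$$\|p-p_b\|^2=\frac1c\sum_j\delta_j\int_{\mathbb R}(\chi_{a_j\cdot\beta}-F_j)^2dt+O(c^{-2}).$$

Now (2.8) gives $J(x,p,c)\ge W(0)-c^{-2}h(\beta)-O(c^{-3})$. With (3.3), this completes the proof of Theorem 3.2.

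## 4. The iteration

Here we draw the consequences for the algorithm. Iterates carry a superscript $q$. We begin with Rupp's convergence argument [11, Lemma 4.1], in the form needed below.

**Lemma 4.1.** *Let $P$ be a functional with $P(x_0)=0$ such that*

$$I(x)+\langle p_0,w\rangle+P(x)\ge I(x_0)+\gamma\mathcal D(x)\qquad(x\in\mathfrak A). \tag{4.1}$$

*Let $\xi>0$ and let $p^1$ be any multiplier. Suppose that $x^{q+1}$ minimizes $I+\langle p^q,w\rangle+P+\frac12\xi\|w\|^2$ on $\mathfrak A$, and that $p^{q+1}=p^q+\xi w^{q+1}$. Then $\sum_q\mathcal D(x^{q+1})<\infty$.*

The minimum is at most $I(x_0)$. Subtracting (4.1) and multiplying by $2\xi$, we obtain

$$\|p^{q+1}-p_0\|^2+2\xi\gamma\,\mathcal D(x^{q+1})\le\|p^q-p_0\|^2 .$$

Summation proves the lemma.

By Theorem 3.1, the lemma applies to a large quadratic penalty whenever no switching is active. In particular, Rupp's convergence conclusion holds for one stage with free end times, without rescaling.

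*For the rest of this section, $T^0$ and $T^{k+1}$ are constant and some switching is active.*

**Theorem 4.1.** *There is $\kappa>0$ such that the following holds for all large $c$. If $p$ is any multiplier and $x$ minimizes $J(\cdot,p,c)$ on $\mathfrak A$, then*

$$\|w\|^2\ge(2\Gamma-Kc^{-1/2})\,c^{-3}, \tag{4.2}$$

$$\operatorname{ess\,sup}|w|\ge\kappa/c . \tag{4.3}$$

These bounds apply to every rule for updating the multiplier. The exponent in (4.2) is the best possible, since (2.10) gives $\|w\|^2=O(c^{-3})$ for the multiplier (3.5).

For the proof we may suppose that $\|w\|\le\varepsilon_0/2$. Compare $x$ with $x[b,w+v]$, where $\|v\|\le\varepsilon_0/2$. By (2.8) and (2.9),

$$0\le\langle p-p_b+(c+C_0)w,\ v\rangle+\tfrac12(c+C_0)\|v\|^2+C_0\|w\|^2 .$$

Take $v$ of norm $c^{-1/2}\|w\|$, directed opposite to the first factor of the inner product. If $w=0$, let its norm tend to zero instead. This gives

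$$\|p+cw-p_b\|\le Kc^{1/2}\|w\| . \tag{4.4}$$

Therefore, by (2.8),

$$G(c)\le W(0)-J(x,p,c)\le\frac{\|p-p_b\|^2}{2(c-C_0)}\le\frac c2\left(1+Kc^{-1/2}\right)\|w\|^2,$$

and (4.2) follows from (3.2).

Next suppose that $|w|\le\kappa/c$ almost everywhere, with $\kappa\le1$. Compare $x$ with the random arc $x[\tilde b,w+\tilde w]$, where $\tilde b,\tilde w$ are as in §3. On taking expectations the terms containing $p$ cancel. Then (2.8), (2.9) and (3.4) give

$$W(b)-W(0)+\Gamma c^{-2}\le E\langle p_b-p_{\tilde b},w\rangle+C_0\|w\|^2+O(c^{-3}).$$

By (2.11), the right side is at most $K\kappa c^{-1}(|b|+c^{-1})+O(c^{-3})$. Since $W(b)-W(0)\ge\gamma|b|^2$, it follows that $\Gamma\le K\kappa+O(c^{-1})$. This is impossible for small $\kappa$ and large $c$, so (4.3) holds.

Now consider the iteration

$$x^{q+1}\text{ minimizes }J(\cdot,p^q,c)\text{ on }\mathfrak A,\qquad p^{q+1}=p^q+\xi w^{q+1},\qquad0<\xi\le c . \tag{4.5}$$

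The choice $\xi=c$ is Hestenes' method. The choice $\xi<c$ is Rupp's, with a constant step.

**Theorem 4.2.** *Let $N>0$ be given, let $c$ be sufficiently large, and let a sequence satisfy (4.5) with $\|p^1\|\le N$. Then the parameters $b^q$ do not converge. If $k=1$ and $\xi=c$, then for one choice of sign and all large $q$,*

$$T^1(b^q)=\tau_1\pm(-1)^q\,\frac{\delta_1\,a_1^TA^{-1}a_1}{2c}+O(c^{-5/4}). \tag{4.6}$$

We may assume that $N\ge2\sup_b\|p_b\|$. Put $\theta=\xi/c$ and $d_q=\|p^q-p_{b^{q+1}}\|$. As long as $\|p^q\|\le N$, inequality (2.10) shows that (4.4) applies. It yields

$$p^{q+1}=(1-\theta)p^q+\theta\left(p_{b^{q+1}}+e^q\right),\qquad\|e^q\|\le Kc^{-1/2}d_q .$$

For large $c$ it follows that $\|p^{q+1}\|\le N$, and that

$$d_{q+1}\le(1-\theta/2)\,d_q+\|p_{b^{q+1}}-p_{b^{q+2}}\| . \tag{4.7}$$

If $b^q$ converged, the last term would tend to zero. So would $d_q$, and by (2.10) so would $\|w^q\|$. This contradicts (4.2).

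Now let $k=1$ and $\theta=1$. By (2.10) and (2.11), the last term in (4.7) is at most $Kc^{-1/4}(d_q^{1/2}+d_{q+1}^{1/2})$. Hence $d_{q+1}\le\frac34d_q+Kc^{-1/2}$. For large $q$, therefore, $d_q\le Kc^{-1/2}$, the vectors $\beta^q=cb^q$ are bounded, and $\|p^q-p_{b^q}\|\le K/c$. For bounded $\beta$ this gives

$$\|p^q-p_{\beta/c}\|^2=c^{-1}\delta_1\,|a_1\cdot(\beta-\beta^q)|+O(c^{-3/2}).$$

Use (2.8) for $x^{q+1}$, and use (2.9) with $w=(p_b-p^q)/c$ for its competitors. It follows that $\beta^{q+1}$ maximizes, within $O(c^{-1/2})$, the function

$$\tfrac12\delta_1|a_1\cdot(\beta-\beta^q)|-\tfrac12\beta^TA\beta .$$

With $\beta_*=\frac12\delta_1A^{-1}a_1$, this function is a constant plus

$$\max_{s=\pm1}\left\{-\tfrac12s\,\delta_1\,a_1\cdot\beta^q-\tfrac12(\beta-s\beta_*)^TA(\beta-s\beta_*)\right\}.$$

Thus $\beta^{q+1}=\pm\beta_*+O(c^{-1/4})$. Since $a_1\cdot\beta_*>0$, the sign reverses at each later step. This gives (4.6).

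## 5. Examples

The gap already occurs in a free problem of the calculus of variations, rewritten with the equation $\dot x=u$ as in [11, §5]. Take

$$I(x)=\int_0^2\left[\tfrac12u^2+\tfrac32\,\mathbf 1_{\{x\ge0\}}\right]dt,\qquad x(0)=-1,\quad x(2)=2,\quad U=[\tfrac12,3].$$

Let the two stages meet at $x=0$, at the time $T^1=1+b$. The extremals are broken lines, and

$$W(b)=\frac1{2(1+b)}+\frac2{1-b}+\frac32(1-b).$$

Conditions (2.1)–(2.5) hold with $A=5$. The costate equals the velocity and jumps from $1$ to $2$. Hence

$$G(c)=\frac1{120\,c^2}+O(c^{-3}).$$

The switching times computed by Hestenes' method alternate between $1\pm(10c)^{-1}$, up to $O(c^{-5/4})$.

Every positive semidefinite matrix occurs as $M$. Write it as the Gram matrix of vectors $a_1,\dots,a_k$. Take $\dot x=u$, $L^j=u^2/2$ and $U=[-1,k+1]$, with times

$$T^0=0,\qquad T^j=j+a_j\cdot b\quad(1\le j\le k),\qquad T^{k+1}=k+1 .$$

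Require $x(T^j)=j(j-1)/2$ for all $j$, and choose $g$ so that $W(b)=|b|^2/2$. Then every $\Delta_j$ equals $1$, and $M_{ij}=a_i\cdot a_j$.

It is therefore natural to ask how (3.1) can be evaluated in general. Let $s(M)$ be the maximum of $\operatorname{tr}(MR)$ over all positive semidefinite $R$ with unit diagonal. This is the value of a semidefinite program, and $24\Gamma\le s(M)$.

Devroye and Letac [2] proved that $\mathfrak S_k$ contains all such $R$ when $k\le9$. So $24\Gamma=s(M)$ for up to nine switchings. Wang, Wang and Wang [13] proved that $\mathfrak S_k$ omits some such $R$ when $k\ge12$. Separate this $R$ from $\mathfrak S_k$ by a symmetric matrix, and add a multiple of the identity to make that matrix positive semidefinite. The result is a control problem with $24\Gamma<s(M)$. The discrepancy is always less than five percent.

**Theorem 5.1.** *One has $\frac3\pi s(M)\le24\Gamma\le s(M)$. No constant larger than $3/\pi$ is valid for all $k$ and $M$.*

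The inequality follows by Rietz's Gaussian argument [9]. Let $Y$ be a centered Gaussian vector whose covariance $R$ attains $s(M)$. Put $S_j=2\Phi(Y_j)-1$, where $\Phi$ is the standard normal distribution function. Then $S_j$ is uniform on $[-1,1]$, and $E(S_jY_i)=R_{ij}/\sqrt\pi$. Thus $S-Y/\sqrt\pi$ is uncorrelated with $Y$, and $E(S^TMS)\ge s(M)/\pi$.

For sharpness we adapt Grothendieck's Gaussian example. Let $Y$ now be a standard Gaussian vector in $\mathbb R^r$, and let $\eta>0$ be small. Choose nonzero vectors $a_1,\dots,a_k$ and a uniformly distributed index $\iota$, coupled with $Y$, such that $E|a_\iota-Y|\le\eta$. Let $M$ be their Gram matrix.

Given any $S$ with uniform components, taken independent of $(\iota,Y)$, put $Z=k^{-1}\sum_jS_ja_j$. Since $S_\iota$ is uniform, Lemma 3.1 gives

$$E|Z|^2=E(S_\iota\,a_\iota\cdot Z)\le V(Y\cdot Z)+\eta E|Z| .$$

With $Z'$ an independent copy of $Z$,

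$$V(Y\cdot Z)=(2\pi)^{-1/2}E\left(|Z|^2+|Z'|^2\right)^{1/2}\le\left(E|Z|^2/\pi\right)^{1/2}.$$

Hence $24\Gamma\le3k^2(\pi^{-1/2}+\eta)^2$.

On the other hand, take $R_{ij}=a_i\cdot a_j/(|a_i||a_j|)$. Then $\operatorname{tr}(MR)$ is the squared Frobenius norm of the $r\times r$ matrix $\sum_ja_ja_j^T/|a_j|$, whose trace is $\sum_j|a_j|$. So $s(M)\ge k^2(E|Y|-\eta)^2/r$. Letting $\eta\to0$ and $r\to\infty$ finishes the proof.

## 6. Singular penalty terms

This section shows what the penalty must be like in order to close the gap. Assume that some switching is active. Replace the last term of (1.1) by

$$P(x)=\int\Theta(b,t,x,u,w)\,dt,$$

where $\Theta\ge0$ is a Borel function, and define the gap as before. Put

$$\nu_*=\frac12\max_{j\text{ active}}|\Delta_j|,\qquad
\lambda_*=\frac12\max_{\beta\ne0}\frac{\sum_j\delta_j(a_j\cdot\beta)^2}{\beta^TA\beta}.$$

Let $E_j$ be the interval between $\tau_j$ and $T^j(b)$. On it, $p_b-p_0=\pm\Delta_j+O(|b|)$.

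**Theorem 6.1.** *Suppose that for some $\nu<\nu_*$ one has $\Theta\le\nu|w|$ whenever $|w|$ is small, uniformly in the other variables. Then the gap is positive. On the other hand, if $\nu>\nu_*$ and $c$ is large, the gap for $\Theta=\nu|w|+\frac c2|w|^2$ is zero.*

The first statement covers every penalty that is uniformly $o(|w|)$. In particular it covers Rupp's terms $\frac12C(b,t,x,\dot x,u)|w|^2$ with any smooth nonnegative weight $C$.

To prove it, choose an active $j$ with $|\Delta_j|=2\nu_*$. Let $b=sa_j$ with $s>0$ small, so that $|E_j|$ has order $s$. Let $w=-\eta\Delta_j/|\Delta_j|$ on $E_j$ and $w=0$ elsewhere. Add the values of the penalized functional at $x[b,w]$ and $x[0,-w]$. The multiplier cancels, and by (2.7) the sum is at most

$$2W(0)-\eta|E_j|\left(2\nu_*-2\nu-C_0\eta\right)+O(s^2).$$

Fix $\eta>0$ small and then take $s$ small. The sum is below $2W(0)$ by an amount independent of $p$, so the gap is positive.

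For the second statement, define $p$ by adding $\Delta_j(\frac12-\chi_{\tau_j})$ to $p_0$ on a small fixed neighborhood of each active $\tau_j$. By (2.11) there is $\varepsilon_1>0$ such that, for $|b|\le\varepsilon_1$, one has $|p-p_b|\le\nu$ outside a set of measure $O(|b|^2)$. For these $b$, (2.6) bounds the penalized functional below by $W(b)-K|b|^2/(c-C_0)$. For the remaining $b$ it gives the lower bound $W(b)-K/(c-C_0)$. Both are at least $W(0)$ when $c$ is large. The theorem follows.

One may instead keep the penalty quadratic in $w$ and let its weight be singular. The poles below are placed at the switching times of the trial arc, so the solution need not be known.

**Theorem 6.2.** *Let*

$$\Theta=\tfrac12C(b,t)|w|^2,\qquad C(b,t)=c+\sum_{j=1}^k\frac{\lambda}{|t-T^j(b)|}.$$

*If $0\le\lambda<\lambda_*$, the gap is positive for every $c\ge0$. If $\lambda>\lambda_*$, then (4.1) holds for all large $c$. In that case the gap is zero, and the minimizing arcs in Lemma 4.1 converge to $x_0$ from every initial multiplier.*

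Let $\lambda>\lambda_*$. Completing the square pointwise in (2.6) gives

$$I(x)+\langle p_0,w\rangle+P(x)\ge W(b)+\gamma d(x)+\|w\|^2-\int\frac{|p_b-p_0|^2}{2(C-C_0-2)}\,dt .$$

For large $c$ we have $(C-C_0-2)^{-1}\le|t-T^j(b)|/\lambda$ on $E_j$. The last integral is therefore at most

$$\sum_j\frac{\delta_j|E_j|^2}{4\lambda}+K|b|^3+\frac{K|b|^2}c\ \le\ \frac{\lambda_*}{2\lambda}\,b^TAb+K|b|^3+\frac{K|b|^2}c .$$

For large $c$ this proves (4.1) in a fixed ball $|b|\le\varepsilon_1$. Outside that ball, the bound $K/c$ for the integral suffices.

Now let $\lambda<\lambda_*$ and fix $c$. Constants in the rest of the proof may depend on $c$ and $\lambda$. Since the gap decreases as $\lambda$ increases, we may take $\lambda>0$. Choose $\beta$ with

$$\sum_j\delta_j(a_j\cdot\beta)^2>2\lambda\,\beta^TA\beta,$$

and put $b=s\beta$. On $E_j$ set $w=\pm\Delta_j|t-T^j(b)|/\lambda$, with the sign that occurs in $p_b-p_0$. Then replace $w$ by zero within $\eta|E_j|$ of $\tau_j$, and let it vanish outside the intervals $E_j$. Direct integration gives

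$$\begin{aligned}
&W(b)-W(0)-\langle p_b-p_0,w\rangle+\frac12\int(C+C_0)|w|^2dt\\
&\qquad=s^2\Big[\frac12\beta^TA\beta-\frac{(1-\eta)^2}{4\lambda}\sum_j\delta_j(a_j\cdot\beta)^2\Big]+O(s^3).
\end{aligned}$$

Fix $\eta,s>0$ so small that this is a negative number $-m$. By (2.7), the penalized functional at $x[b,w]$ is at most

$$W(0)-m+\langle p-p_0,w\rangle .$$

Since $w$ vanishes near each $\tau_j$, its value at $x[0,-\theta w]$ is at most

$$W(0)-\theta\langle p-p_0,w\rangle+K\theta^2,$$

with a finite $K$ that depends on $w$. Multiply the first bound by $\theta$ and add the second. The gap is then seen to be at least $(\theta m-K\theta^2)/(1+\theta)$, which is positive for small $\theta$. This completes the proof.

In the first example of §5, $\nu_*=1/2$ and $\lambda_*=1/10$. We make no assertion at the critical values themselves.

## 7. Auxiliary lemmas

We now supply the proofs postponed in §§2 and 3.

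*The family of extremals.* Consider one stage. By (2.2), the equation $H_u=0$ determines $u$ smoothly near the extremal. The state and costate equations thus form a smooth differential system in $(x,p)$.

Let $(\eta,\mu,\pi)$ solve its linearization, with $\eta=0$ at both ends. Integration by parts gives $Q(\eta,\mu)=0$, so $(\eta,\mu)=0$ by (2.4). Then $\pi$ solves the homogeneous adjoint equation and annihilates $f_u^j$, so $\pi=0$ by (2.3). The derivative of the final state with respect to the initial costate is therefore nonsingular. The implicit function theorem yields $x_b,u_b,p_b$.

*Proof of Lemma 2.1.* It suffices to treat each stage separately and add the results. With $b$ held fixed, map the stage affinely onto $[0,1]$. This changes the constants only by bounded factors. Put $\eta=x-x_b$ and $\mu=u-u_b$. Since $\eta$ vanishes at the ends, integration by parts shows that the stage contributes $\int\mathcal E\,dt$ to $I(x)+\langle p_b,w\rangle-W(b)$, where

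$$\mathcal E=H(x_b,u_b,p_b)-H(x,u,p_b)+H_x(x_b,u_b,p_b)\,\eta .$$

By (2.3), there are $n$ bounded functions $\mu_i$ whose effects on the linearized final state are independent. Apply the implicit function theorem to the final state generated by the control $u_b+\sum\alpha_i\mu_i$ and the defect $w$. For small $\|w\|$ it gives an arc with the prescribed ends and

$$\sup(|\eta|+|\mu|)\le K\|w\| .$$

This arc is in $\mathfrak A$ if $\varepsilon_0$ is small. Along it $\mathcal E\le K(|\eta|^2+|\mu|^2)$, which proves (2.7).

For (2.6), consider pairs $z=(\eta,\mu)$ with $\eta=0$ at the ends. Write

$$|z|_*^2=\sup|\eta|^2+\int|\mu|^2dt,\qquad D_bz=\dot\eta-f_x\eta-f_u\mu,$$

and let $Q_b$ be the second variation. The coefficients are evaluated along $x_b$.

On the kernel of $D_0$, the form $Q_0$ is a coercive form in $\mu$ plus a compact one, and it is positive. It is therefore coercive there; see Hestenes [7]. The functions $\mu_i$ also provide a right inverse of $D_0$ which is bounded from $L^1$ to the norm $|\cdot|_*$. Splitting $z$ accordingly, we obtain

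$$Q_b(z)+K\|D_bz\|_{L^1}^2\ge\gamma_1|z|_*^2 \tag{7.1}$$

for $b=0$ and some $\gamma_1>0$. The coefficients depend continuously on $b$, uniformly in $t$. After an adjustment of the constants, (7.1) holds for all small $b$.

Fix a small $\rho>0$ and take $\varepsilon\le\rho$. For an arc in $\mathfrak A$, let $\Omega=\{t:|\mu|>\rho\}$, and let $z'$ be $(\eta,\mu)$ with $\mu$ replaced by zero on $\Omega$. By (2.2) and compactness, there is $m=m(\rho)>0$ such that $\mathcal E\ge2m$ on $\Omega$ once $\varepsilon$ is small. Taylor's formula off $\Omega$ then gives, for small $\varepsilon$,

$$\int\mathcal E\,dt\ge\tfrac12Q_b(z')-K\rho|z'|_*^2+m|\Omega|,$$

$$\|D_bz'\|_{L^1}\le\|w\|+K\rho|z'|_*+K|\Omega| .$$

Here $K$ does not depend on $\rho$. If $\rho$ was chosen small enough, (7.1) yields

$$\int\mathcal E\,dt+K\|w\|^2\ge\tfrac14\gamma_1|z'|_*^2+m|\Omega|-K_1|\Omega|^2$$

for a constant $K_1$. Since $d(x)\le|z'|_*^2+K|\Omega|$, this proves (2.6) when $|\Omega|\le m/(2K_1)$.

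In the other case, note that the Legendre condition gives $\mathcal E\ge-K|\eta|^2$ off $\Omega$. Hence $\int\mathcal E\,dt\ge m^2/K_1-K\varepsilon^2$, which is a positive constant for small $\varepsilon$. As $d(x)$ is bounded, (2.6) follows again.

*Proof of Lemma 3.1.* Since $EZ=0$,

$$E(YZ)=\int_{\mathbb R}E\left(Z\,\mathbf 1_{\{Y>t\}}\right)dt .$$

The integral of $Z$ over an event of probability $\alpha$ is at most $\alpha(1-\alpha)$, with equality for the event $Z>1-2\alpha$. This gives the inequality. For equality, let $\zeta$ be uniform on $[0,1]$ and independent of $Y$, and take

$$Z=2\left[F(Y-)+\zeta\,(F(Y)-F(Y-))\right]-1 .$$

*Proof of Lemma 3.2.* Let $B$ be a closed ball about the origin of $\mathbb R^r$, so large that $\beta^TA\beta\ge\sum_j\delta_j|a_j\cdot\beta|$ outside it. Over all laws of a random vector $Y\in B$, maximize

$$\Psi=\frac12\sum_j\delta_jV(a_j\cdot Y)-\frac12E(Y^TAY).$$

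The maximum $\Psi_*$ exists by weak compactness. Let $F_j$ be the distribution function of $a_j\cdot Y$ under a maximizing law.

Lemma 3.1 supplies uniform variables $S_j$, on one probability space, with $V(a_j\cdot Y)=E(S_j\,a_j\cdot Y)$. Maximizing pointwise in $Y$, we get

$$\Psi_*=\frac12E\Big[\sum_j\delta_jS_j\,a_j\cdot Y-Y^TAY\Big]\le\frac18E(S^TMS)\le\Gamma .$$

Now mix the maximizing law with a point mass at $\beta\in B$, giving the latter weight $\theta$. For an indicator $\chi$ one has

$$(1-2F)(\chi-F)=(\chi-F)^2-F(1-F).$$

So the derivative of $\Psi$ at $\theta=0$ is $h(\beta)-\Psi_*$. It cannot be positive, and thus $h\le\Gamma$ on $B$.

Finally, the function $\sigma\mapsto\int(\chi_\sigma-F_j)^2dt$ is Lipschitz, with derivative $2F_j(\sigma)-1\in[-1,1]$ almost everywhere. The choice of $B$ therefore gives $h(\beta)\le h(0)\le\Gamma$ outside $B$.

## 8. The discontinuous case

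We close by showing that the gap does not come from using the switching times as variables. It is the same when the state itself selects the dynamics.

Let $f^j,L^j$ be independent of $b$, let $g=0$, and fix the initial and final times and states. Let $x_0$ be continuous. Suppose that $(\tau_j,x_0(\tau_j))$ lies on a smooth hypersurface $\psi_j(t,x)=0$, and that at this point

$$\partial_t\psi_j+\partial_x\psi_j\cdot f^i(t,x,u)>0\qquad(i=j-1,\,j;\ \ u\in U). \tag{8.1}$$

Define discontinuous data $f,L$ in a thin tube about the graph of $x_0$. For $t$ in a small fixed neighborhood of $\tau_j$, they equal $f^{j-1},L^{j-1}$ where $\psi_j<0$, and $f^j,L^j$ where $\psi_j\ge0$. At other times they are the data of the stage in which $x_0$ lies.

Let $\mathfrak B$ consist of all pairs $(x,u)$ such that $x$ is absolutely continuous, has the given ends, and satisfies $\dot x\in L^2$ and $\sup|x-x_0|\le\varepsilon'$, while $u$ is measurable with values in $U$. Here $\varepsilon'$ is fixed and sufficiently small. Such arcs may cross an interface many times or slide along it. Form $I$, $w$ and $J$ from $f$ and $L$.

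There is an associated problem with stages, in which $b$ consists of local coordinates for one crossing point $(t,x)$ on each hypersurface. Assume that it satisfies (2.1)–(2.5), and let $\Gamma$ be its constant (3.1).

**Theorem 8.1.** *Under these assumptions, (3.2) holds with $\mathfrak B$ in place of $\mathfrak A$. If $\Gamma>0$, so do the bound (4.3) and the first statement of Theorem 6.1.*

The proofs of these three statements use (2.7) only when $|b|$ and $\operatorname{ess\,sup}|w|$ are small. By (8.1), $\psi_j$ then increases strictly along $x[b,w]$ near $\tau_j$. So this arc belongs to $\mathfrak B$, and it has the same cost and defect in both formulations.

It remains to establish (2.6) on $\mathfrak B$. Given an arc in $\mathfrak B$, let $t_j'\le t_j''$ be the first and last zeros of $\psi_j(t,x(t))$ near $\tau_j$. They lie within $K\varepsilon'$ of $\tau_j$. Integrating the derivative of $\psi_j$ between them and using (8.1), we get

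$$t_j''-t_j'\le K\int_{t_j'}^{t_j''}|w|\,dt .$$

The Cauchy–Schwarz inequality then gives $t_j''-t_j'\le K\|w\|^2$.

Regard the same functions $x,u$ as an arc with stages that switch at the times $t_j'$. This defines its parameter $b$, and the arc lies in $\mathfrak A$ if $\varepsilon'$ is small. The two versions of the integrand

$$L+p_b\cdot w+\tfrac12C_0|w|^2$$

differ only on the intervals $[t_j',t_j'']$, and there by at most $K(1+|w|^2)$. Their integrals therefore differ by at most $K\|w\|^2$. So (2.6) holds on $\mathfrak B$ with a larger $C_0$, and the earlier proofs apply without further change.

The first example of §5 satisfies (8.1). Its gap is thus $(120c^2)^{-1}+O(c^{-3})$ in the discontinuous formulation as well.
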